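# A Subspace Minimization Projection Method of Optimal Convergence Order for Nonlinear Monotone Equations with Convex Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Song and Liu recently applied subspace minimization conjugate gradient (SMCG) directions to monotone equations with convex constraints and stated an R-linear convergence rate. We combine their directions with weighted secant steps. The resulting method uses only function values, and it converges to a solution of every solvable continuous monotone problem in $\mathbb R^n$. Suppose that, near the limit point, a local error bound holds on the feasible set and the Jacobian is Hölder continuous with a known exponent $\nu\in(0,1]$. Then the method eventually makes one evaluation per iteration, and its R-order is at least the positive root of $t^{n+1}=t^n+\nu$. The solution need not be isolated, the Jacobian may be singular, and the iterates need not be in general position. When the feasible set has an interior point, we prove that no deterministic method based on function values has a higher order on this class. The secant steps require $O(n^2)$ storage and the solution of convex subproblems.

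**Keywords:** nonlinear monotone equations; subspace minimization conjugate gradient method; convex constraints; local error bound; secant method; optimal R-order

**MSC:** 65H10; 90C53; 90C56

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex. This paper is concerned with the problem

$$F(x)=0,\quad x\in\Omega, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,

$$\langle F(x)-F(y),x-y\rangle\ge0\quad\text{for all }x,y\in\mathbb R^n. \tag{2}$$

We write $\Omega^*$ for the solution set.

Problems of this form arise, for example, in sparse signal recovery. They are often solved by combining a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [1], which needs no Jacobian. Xiao and Zhu [2] and Liu and Feng [3] gave methods of this type, and Jin, Wang and Deng [4] added Anderson acceleration. The rates proved in these papers are at best linear.

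The SMCG directions of Yuan and Stoer [5] minimize a quadratic model over a two-dimensional subspace. Using a curvature estimate of Dai and Kou [6], Song and Liu [7] carried them over to (1). They proved that $\liminf\|F(x_k)\|=0$. Their Theorem 2 states an R-linear rate under the local bound $\omega\operatorname{dist}(x,\Omega^*)\le\|F(x)\|^2$. A locally Lipschitz map can satisfy this bound only if all nearby feasible points are solutions. Moreover, the contraction factor in that proof depends on the stepsizes, and no positive lower bound for them is established.

Superlinear rates are known for other methods. Constrained Levenberg–Marquardt, LP-Newton and proximal Newton-like methods [8–10] achieve them under error bounds by using Jacobians. For methods that use only function values, the natural measure is the order per evaluation. At a nonsingular zero with a Lipschitz Jacobian, Broyden's method has order at least $2^{1/(2n)}$ [11]. A difference Jacobian reused for $m$ Newton steps gives $(m+1)^{1/(n+m)}$ [12].

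The closest earlier result concerns Wolfe's sequential secant method [13]. Its order is at least the positive root of $t^{n+1}=t^n+1$, provided that the zero is nonsingular and every $n+1$ consecutive iterates are uniformly in general position [14, Section 11.3]. The second hypothesis concerns the iterates and can fail. Stabilized variants spend extra evaluations or discard nearly dependent steps [15–17]. For $n=1$, Brent, Winograd and Wolfe [18] proved that the order per function value cannot exceed two.

For $\nu\in(0,1]$, let $\tau_{n,\nu}>1$ be the positive root of

$$t^{n+1}=t^n+\nu. \tag{3}$$

We say that $\{x_k\}$ converges to $\bar x$ with R-order at least $\tau$ if $\|x_k-\bar x\|\le C2^{-c\tau^k}$ for some $C,c>0$. Our results for solvable problems (1) are as follows.

1. The whole sequence generated by our method converges to a solution (Theorem 1).
2. The convergence is R-linear if, near the limit, $F$ is Hölder continuous and satisfies an error bound with the same exponent (Theorem 2). The exponent $1/2$ gives the bound used in [7].
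3. Suppose that, near the limit, the usual error bound holds on $\Omega$ and $F'$ is $\nu$-Hölder, where $\nu$ is an input of the method. Then accuracy $\varepsilon$ is reached after at most
$$\frac{\ln\ln(1/\varepsilon)}{\ln\tau_{n,\nu}}+O(1)$$
evaluations of $F$, where the constant depends on the problem and the starting point (Theorem 3).
4. If $\Omega$ has an interior point, no deterministic method improves this count on the same class by more than an additive constant (Theorem 4).

Theorem 3 is the main result. To our knowledge, the order $\tau_{n,1}$ has not been guaranteed before for $n\ge2$ without a hypothesis on the iterates, even at a nonsingular zero of an unconstrained system. Differentiability is not assumed in [7], but some further hypothesis is necessary: under the assumptions of [7] alone, no deterministic method is guaranteed to converge superlinearly (Proposition 1).

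Several ingredients are borrowed. Weighted least-squares secant models appear in [19,20]. The optimistic choice of step, its reduction to $2n$ convex problems and the use of determinants come from linear bandits [21]. Fast steps are coupled with a convergent fallback in [22,23]. Our lower bounds follow the perturbation principle of [18,24]. The main new tool is a weighted sum of logarithms of eigenvalues which, by interlacing, grows at the rate $\tau_{n,\nu}$ whatever the geometry of the steps.

Section 2 describes the method, Section 3 analyzes its convergence, Section 4 proves the lower bounds, and Section 5 concludes.

## 2. The Secant-Accelerated SMCG Method for Monotone Equations with Convex Constraints

We first recall the SMCG direction and then introduce the secant step and the algorithm. Unmarked norms are Euclidean or spectral, $P_\Omega$ is the projection onto $\Omega$, and $F_k=F(x_k)$. All computations are in exact arithmetic.

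### 2.1. The SMCG Projection Step

Fix $r,\xi>0$, $\rho\in(0,1)$ and $\kappa\in(0,2)$. Put $\hat s=x_k-x_{k-1}$ and $\hat y=F_k-F_{k-1}+r\hat s$. In the first step of a run of projection steps, and whenever $\hat s^T\hat y<\xi\|\hat y\|^2$, take $d_k=-F_k$. Otherwise take $d_k=aF_k+b\hat s$, where

$$\begin{pmatrix}\dfrac{3\|F_k\|^2\|\hat y\|^2}{2\hat s^T\hat y}&F_k^T\hat y\\[2mm] F_k^T\hat y&\hat s^T\hat y\end{pmatrix}\begin{pmatrix}a\\ b\end{pmatrix}=-\begin{pmatrix}\|F_k\|^2\\ F_k^T\hat s\end{pmatrix}. \tag{4}$$

This is the direction of [7]. Lemmas 1 and 4 of that paper, whose proofs need only (2), $F_k\ne0$ and $\hat s\ne0$, give

$$-F_k^Td_k\ge c_1\|F_k\|^2,\qquad c_1\|F_k\|\le\|d_k\|\le c_2\|F_k\|, \tag{5}$$

with $c_1=\min\{1,2\xi/3\}$ and $c_2=\max\{1,9/r\}$.

Our line search differs from that of [7]. Let $\alpha_k$ be the largest number in $\{1,\rho,\rho^2,\dots\}$ such that

$$\|F(x_k+\alpha_kd_k)-F_k\|\le\frac{-F_k^Td_k}{2\|d_k\|}. \tag{6}$$

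With $z_k=x_k+\alpha_kd_k$, the *projection step* is

$$x_{k+1}=P_\Omega[x_k-\kappa\lambda_kF(z_k)],\qquad \lambda_k=\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}. \tag{7}$$

### 2.2. The Secant Step, the Algorithm and Their Properties

A *secant stage* generates points $w_0,w_1,\ldots\in\Omega$ with residuals $e_j=\|F(w_j)\|$. It uses the fixed number $\beta=\log_2(1/e_0)$. It also maintains a Jacobian estimate $B_j$ and a positive definite matrix $V_j$, starting from $B_0=V_0=I$. The quantity $\|V_j^{-1/2}s\|$ measures the uncertainty of $B_j$ in the direction $s$. Define

$$S_j=\{s:\ w_j+s\in\Omega,\ \|s\|\le\beta e_j\},\qquad \psi_j(s)=\|F(w_j)+B_js\|-\beta^3\|V_j^{-1/2}s\|_\infty .$$

Choose any $s_j\in S_j$ with

$$\psi_j(s_j)\le\max\Big\{0,\ \min_{S_j}\psi_j\Big\}+e_j^{1+\nu}. \tag{8}$$

If $B_j$ is nonsingular and the quasi-Newton step $-B_j^{-1}F(w_j)$ lies in $S_j$, that step satisfies (8). In general, $\psi_j$ is the minimum of $2n$ convex functions, so it suffices to solve $2n$ convex problems approximately. This requires no evaluation of $F$.

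Now evaluate $F(w_j+s_j)$. Put $y_j=F(w_j+s_j)-F(w_j)$ and $\eta_j=(j+1)e_j^{1+\nu}$, and update

$$V_{j+1}=V_j+\eta_j^{-2}s_js_j^T,\qquad B_{j+1}=B_j+\eta_j^{-2}(y_j-B_js_j)s_j^TV_{j+1}^{-1}, \tag{9}$$

$$w_{j+1}=\begin{cases}w_j+s_j,&\text{if }\|F(w_j+s_j)\|\le e_j/2,\\ w_j,&\text{otherwise.}\end{cases} \tag{10}$$

We call (8)–(10) a *secant step*. It uses exactly one new value of $F$, and it updates the matrices even when the trial point is rejected.

> **Algorithm 1.** Secant-accelerated SMCG method for (1)
>
> **Step 0.** Choose $x_0\in\Omega$, $\nu\in(0,1]$ and $r,\xi,\rho,\kappa$ as above. Set $\tau=\tau_{n,\nu}$, $T=1/4$ and $k=0$. The algorithm stops whenever $F_k=0$.
>
> **Step 1 (projection stage).** While $\|F_k\|>T$, compute $x_{k+1}$ by (7) and increase $k$ by one.
>
> **Step 2.** Set $w_0=x_k$, $\beta=\log_2(1/\|F_k\|)$, $B_0=V_0=I$ and $j=0$.
>
> **Step 3 (secant stage).** While $\|F_k\|\le2^{-\tau^j}$, perform (8)–(10), set $x_{k+1}=w_{j+1}$, and increase $j$ and $k$ by one.
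>
> **Step 4.** Set $T=\|F_k\|^2$ and return to Step 1.

All iterates lie in $\Omega$, and $1<\tau<2$. If the algorithm stops, it has found a solution, so we assume from now on that $F_k\ne0$ for all $k$.

**Assumption 1.** *The map $F$ is continuous and monotone on $\mathbb R^n$, and $\Omega^*\neq\emptyset$.*

**Lemma 1.** *Under Assumption 1, every projection step is well defined. With $c=c_1/c_2$ and $c_3=\kappa(2-\kappa)c^2/9$, it satisfies*

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-c_3\|\alpha_kd_k\|^2\quad\text{for all }x^*\in\Omega^*. \tag{11}$$

*Moreover, either $\alpha_k=1$ or*

$$\|F(x_k+\rho^{-1}\alpha_kd_k)-F_k\|>\tfrac c2\|F_k\|. \tag{12}$$

**Proof.** By (5), the right side of (6) lies between $\frac c2\|F_k\|$ and $\frac12\|F_k\|$. The line search therefore ends by continuity, and (12) holds if $\alpha_k<1$. From (6),

$$\tfrac12\|F_k\|\le\|F(z_k)\|\le\tfrac32\|F_k\|,\qquad \langle F(z_k),x_k-z_k\rangle\ge-\tfrac12\alpha_kF_k^Td_k\ge\tfrac c2\|F_k\|\|\alpha_kd_k\|.$$

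Hence $\lambda_k\|F(z_k)\|\ge\frac c3\|\alpha_kd_k\|$. Monotonicity gives $\langle F(z_k),x_k-x^*\rangle\ge\lambda_k\|F(z_k)\|^2$. Since $P_\Omega$ is nonexpansive,

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\kappa(2-\kappa)\lambda_k^2\|F(z_k)\|^2,$$

which proves (11). In particular $x_{k+1}\ne x_k$, so the next direction is defined. □

**Lemma 2.** *The secant stages have the following properties.*

1. *Within a stage, $e_j$ is nonincreasing, and the moves made from $w_j$ onward have total length at most $2\beta e_j$.*
2. *In the $p$-th secant stage, $\beta\ge2^p$.*
3. *If iteration $k$ is the $m$-th secant step of the whole run, then $\|F_k\|\le2^{-(\tau-1)m/2}$.*

**Proof.** A move from $w_i$ has length at most $\beta e_i$ and at least halves the residual. This gives the first claim. The first stage has $\beta\ge2$, and Step 4 at least doubles $\beta$, which gives the second.

For the third, consider only iterations up to $k$. Let $E^{(p)}$ be the value of $\log_2(1/e_j)$ at the start of the last such step of stage $p$. The test in Step 3 gives $E^{(p)}\ge\tau^j\ge(\tau-1)(j+1)$. So stage $p$ contains at most $E^{(p)}/(\tau-1)$ of these steps. Step 4 gives $E^{(p+1)}\ge2E^{(p)}$. Summing over the stages yields $m\le2\log_2(1/\|F_k\|)/(\tau-1)$. □

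## 3. Convergence Analysis

We treat global convergence first, then the linear rate, and finally the R-order.

### 3.1. Global Convergence

**Theorem 1.** *Under Assumption 1, every projection stage is finite, and $\{x_k\}$ converges to a point $\bar x\in\Omega^*$.*

**Proof.** Suppose that a projection stage is infinite. By (11), its iterates are bounded and $\alpha_k\|d_k\|\to0$. Since $\|d_k\|\ge c_1T$, eventually $\alpha_k<1$. Then (12), whose right side exceeds $cT/2$, contradicts the uniform continuity of $F$ on bounded sets.

Thus there are infinitely many secant steps, and $\liminf\|F_k\|=0$ by Lemma 2. The same lemma bounds the total length of the moves in a secant stage by $2\beta2^{-\beta}$, and these bounds are summable over the stages. Together with (11), this gives

$$\|x_{k+1}-x^*\|\le\|x_k-x^*\|+\delta_k\quad(x^*\in\Omega^*),\qquad \delta_k\ge0,\quad\sum_k\delta_k<\infty .$$

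Hence $\{x_k\}$ is bounded, and $\|x_k-x^*\|$ converges for every $x^*\in\Omega^*$. Some cluster point $\bar x$ lies in $\Omega^*$. Taking $x^*=\bar x$ shows that $x_k\to\bar x$. □

### 3.2. R-Linear Convergence Rate

Let $\mathcal N$ be a closed ball of radius $\delta>0$ centered at the limit $\bar x$.

**Assumption 2.** *There are $\omega>0$ and $\theta\in(0,1]$ such that*

$$\omega\operatorname{dist}(x,\Omega^*)^\theta\le\|F(x)\|\quad\text{for all }x\in\Omega\cap\mathcal N.$$

The usual local error bound is the case $\theta=1$. It is implied, on a smaller ball, by the bound of [7], which is the case $\theta=1/2$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\|F(x)-F(y)\|\le L\|x-y\|^\theta$ on $\mathcal N$. Then $\{x_k\}$ converges R-linearly to $\bar x$. If $\theta=1$, the number of evaluations per iteration is bounded.*

**Proof.** We may take $L\ge\omega$. Put $D_k=\operatorname{dist}(x_k,\Omega^*)$. For large $k$ we have $D_k\le1$, all trial points lie in $\mathcal N$, and

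$$\omega D_k^\theta\le\|F_k\|\le LD_k^\theta .$$

In a projection step, (5) and (12) give

$$\|\alpha_kd_k\|\ge\min\{c_1\omega,\ \rho(c\omega/2L)^{1/\theta}\}\,D_k .$$

By (11), $D_{k+1}\le qD_k$ for a fixed $q\in(0,1)$. A secant step does not increase the residual, so it satisfies $D_{k+1}\le\Lambda D_k$ with $\Lambda=(L/\omega)^{1/\theta}$.

Let $m$ be the number of secant steps among the first $k$ iterations. There is a constant $C$ such that

$$D_k\le Cq^{k-m}\Lambda^m,\qquad D_k\le C2^{-(\tau-1)m/2}.$$

The second bound follows from Lemma 2 and Assumption 2 at the last secant step, because later projection steps do not increase the distance. The finitely many early iterations affect only $C$.

Choose $a\in(0,1)$ so small that $\Lambda^a2^{-(1-a)(\tau-1)/2}<1$. Multiplying the powers $a$ and $1-a$ of the two bounds shows that $D_k$ decays geometrically in $k$.

By (11), a projection step moves the iterate by at most $2D_k$. A secant step moves it by at most

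$$\beta\|F_k\|\le\|F_k\|\log_2(1/\|F_k\|)\le2\|F_k\|^{1/2}.$$

The step lengths therefore decay geometrically, and so does $\|x_k-\bar x\|$. Finally, if $\theta=1$ and $k$ is large, (6) holds for every stepsize at most $c/(2Lc_2)$. □

### 3.3. R-Order of Convergence

**Assumption 3.** *The map $F$ is differentiable on $\mathcal N$, and $\|F'(x)-F'(y)\|\le L\|x-y\|^\nu$ for $x,y\in\mathcal N$, where $\nu$ is the parameter of Algorithm 1.*

The next lemma is the core of the analysis.

**Lemma 3.** *Let Assumption 2 with $\theta=1$ and Assumption 3 hold. There is $\beta_0$ such that, in every secant stage with $\|w_0-\bar x\|\le\delta/2$ and $\beta\ge\beta_0$, each generated point $w_N$ satisfies*

$$\log_2\frac1{e_N}\ge\frac{\beta\,\tau^N}{4n+2}. \tag{13}$$

**Proof.** Put $M=\max_{\mathcal N}\|F'\|$. Choose $\beta_0\ge2$ so that every $\beta\ge\beta_0$ satisfies

$$3\beta2^{-\beta}\le\frac\delta2,\qquad \beta\ge\max\Big\{\frac1\omega,\ \sqrt n\,(1+M+4L)\Big\},\qquad \frac{4+4\log_2\beta}{\tau-1}+\frac1{(\tau-1)^2}\le\frac\beta2. \tag{14}$$

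The case $N=0$ is immediate. Fix $N\ge1$, let $J=F'(w_N)$, and let $0\le j<N$.

*(i) Accuracy of the model.* Let $s\in S_j$. By Lemma 2 and (14), the segment $[w_j,w_j+s]$ lies in $\mathcal N$ and within distance $3\beta e_j$ of $w_N$. Therefore

$$\|F(w_j+s)-F(w_j)-Js\|\le3L\beta^2e_j^{1+\nu}\le\beta^3e_j^{1+\nu}. \tag{15}$$

The updates (9) give $B_{j+1}V_{j+1}=B_jV_j+\eta_j^{-2}y_js_j^T$. Consequently,

$$(B_j-J)V_j=I-J+\sum_{i<j}\eta_i^{-2}(y_i-Js_i)s_i^T .$$

Apply this identity to $v=V_j^{-1}s$, and note that

$$\|v\|^2+\sum_{i<j}\eta_i^{-2}(s_i^Tv)^2=v^TV_jv=\|V_j^{-1/2}s\|^2.$$

The Cauchy–Schwarz inequality, (15) and (14) yield

$$\begin{aligned}\|(B_j-J)s\|&\le\Big(\|I-J\|^2+\sum_{i<j}\frac{9L^2\beta^4}{(i+1)^2}\Big)^{1/2}\|V_j^{-1/2}s\|\\ &\le(1+M+4L)\beta^2\|V_j^{-1/2}s\|\le\beta^3\|V_j^{-1/2}s\|_\infty .\end{aligned} \tag{16}$$

*(ii) Each step reduces the residual or enlarges the determinant.* Let $\bar s$ be the step from $w_j$ to a nearest solution. Assumption 2 gives $\|\bar s\|\le e_j/\omega\le\beta e_j$, so $\bar s\in S_j$. Since $F(w_j+\bar s)=0$, (15) and (16) imply $\psi_j(\bar s)\le\beta^3e_j^{1+\nu}$. By (8), $\psi_j(s_j)\le2\beta^3e_j^{1+\nu}$.

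Using (15) and (16) once more, we obtain

$$\|F(w_j+s_j)\|\le3\beta^3e_j^{1+\nu}+2\beta^3\|V_j^{-1/2}s_j\|\le4\beta^3\big(\eta_j^2+s_j^TV_j^{-1}s_j\big)^{1/2}.$$

In both cases of (10), $e_{j+1}\le2\|F(w_j+s_j)\|$. Also, $\det V_{j+1}/\det V_j=1+\eta_j^{-2}s_j^TV_j^{-1}s_j$. Hence

$$e_{j+1}\le8\beta^3(j+1)\,e_j^{1+\nu}\left(\frac{\det V_{j+1}}{\det V_j}\right)^{1/2}. \tag{17}$$

*(iii) The eigenvalues.* Let $1\le\mu_{j,1}\le\dots\le\mu_{j,n}$ be the eigenvalues of $V_j$. Put

$$h_{j,i}=\tfrac12\log_2\mu_{j,i},\qquad E_j=\log_2(1/e_j).$$

Adding a positive semidefinite matrix of rank at most one gives $\mu_{j+1,i}\le\mu_{j,i+1}$ for $i<n$ [25, Section 4.3]. Since the residuals are nonincreasing,

$$\mu_{j+1,n}\le1+\sum_{i\le j}\frac{\beta^2e_i^{-2\nu}}{(i+1)^2}\le4\beta^2e_j^{-2\nu}.$$

Thus

$$h_{j+1,i}\le h_{j,i+1}\quad(i<n),\qquad h_{j+1,n}\le\nu E_j+\log_2(2\beta). \tag{18}$$

In this notation, (17) reads

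$$E_{j+1}\ge(1+\nu)E_j+\sum_{i=1}^n(h_{j,i}-h_{j+1,i})-\log_2\big(8\beta^3(j+1)\big). \tag{19}$$

*(iv) The potential.* Define

$$\Phi_j=E_j+\sum_{i=1}^n\tau^{-i}h_{j,i},\qquad \gamma_j=\log_2\big(16\beta^4(j+1)\big).$$

Add $\sum_i\tau^{-i}h_{j+1,i}$ to both sides of (19). On the right, $h_{j+1,i}$ then has the negative coefficient $-(1-\tau^{-i})$, so we may insert the upper bounds (18). This gives

$$\begin{aligned}\Phi_{j+1}&\ge(1+\nu)E_j+\sum_{i=1}^nh_{j,i}-\sum_{i=1}^{n-1}(1-\tau^{-i})h_{j,i+1}-(1-\tau^{-n})\nu E_j-\gamma_j\\ &=(1+\nu\tau^{-n})E_j+\sum_{i=1}^n\tau^{1-i}h_{j,i}-\gamma_j\\ &=\tau\Phi_j-\gamma_j .\end{aligned}$$

The last equality is (3).

We have $\Phi_0=\beta$ and $\gamma_j\le4+4\log_2\beta+j$. By the last condition in (14),

$$\Phi_N\ge\tau^N\Big(\beta-\sum_{j\ge0}\tau^{-j-1}\gamma_j\Big)\ge\frac{\beta\tau^N}2 .$$

On the other hand, $\log_2(2\beta)\le\beta\le E_N$, so (18) gives $h_{N,i}\le2E_N$ for all $i$. Hence $\Phi_N\le(2n+1)E_N$, and (13) follows. □

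**Theorem 3.** *Let Assumption 1, Assumption 2 with $\theta=1$, and Assumption 3 hold. Then there are $k_0$ and $C$ such that every iteration $k\ge k_0$ uses exactly one evaluation of $F$, and*

$$\|F_k\|\le2^{-\tau^{k-k_0}},\qquad\|x_k-\bar x\|\le C\,2^{-\tau^{k-k_0}},\qquad\tau=\tau_{n,\nu}. \tag{20}$$

*In particular, as $\varepsilon\to0$, Algorithm 1 finds $x_k\in\Omega$ with $\max\{\|F_k\|,\|x_k-\bar x\|\}\le\varepsilon$ after at most $\ln\ln(1/\varepsilon)/\ln\tau+O(1)$ evaluations.*

**Proof.** Suppose that every secant stage is finite. By Theorem 1, there are infinitely many of them, and their starting points tend to $\bar x$. By Lemma 2, their values of $\beta$ tend to infinity. So some stage has $\|w_0-\bar x\|\le\delta/2$ and $\beta\ge\max\{\beta_0,4n+2\}$. Lemma 3 shows that this stage passes the test in Step 3 for every $j$, which is a contradiction.

Hence some secant stage, starting at an iteration $k_0$, never ends. The test in Step 3 gives the first inequality in (20). Lemma 2 gives the second with $C=2\beta$. Only finitely many evaluations precede iteration $k_0$, and the count follows. □

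**Remark 1.** Let $\nu=1$ and $\tau=\tau_{n,1}$. Since $\tau^n=1/(\tau-1)$, every $m\ge1$ satisfies

$$\tau^{n+m}\ge\frac{1+m(\tau-1)}{\tau-1}>m+1 .$$

Thus $\tau$ exceeds the order $(m+1)^{1/(n+m)}$ of the difference Newton schemes mentioned in Section 1. For $n=10$ we have $\tau\approx1.184$, whereas the order guaranteed for Broyden's method in [11] is about $1.035$.

## 4. Optimality of the Convergence Rates

A *deterministic method* chooses its $k$-th evaluation point $u_k\in\mathbb R^n$ and an estimate $\hat x_k$ of the solution as arbitrary functions of $F(u_1),\dots,F(u_{k-1})$. It knows $\Omega$, and its storage and arithmetic are unrestricted. A method that stops is regarded as repeating its last choices. We set $\tau_{0,1}=2$, in agreement with (3).

**Theorem 4.** *Let $\Omega$ have an interior point, and let $\nu\in(0,1]$. For every deterministic method, there is a map $F$ with a unique zero $x^*\in\Omega$ such that*

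$$\|F'(x)-I\|\le\tfrac12,\qquad\|F'(x)-F'(y)\|\le\|x-y\|^\nu\quad(x,y\in\mathbb R^n), \tag{21}$$

*and, for some $C>0$,*

$$\min\{\|u_k-x^*\|,\|\hat x_k-x^*\|\}\ge2^{-C\tau_{n,\nu}^k}\quad\text{for all }k\ge1. \tag{22}$$

*There is also a real analytic $F$ with a unique zero in $\Omega$ that satisfies (21) with $\nu=1$, and (22) with $\tau_{n-1,1}$ in place of $\tau_{n,\nu}$.*

By (21), $F$ is strongly monotone and $\|F(x)\|\ge\frac12\|x-x^*\|$. It therefore satisfies all hypotheses of Theorem 3. By (22), the method needs at least $\ln\ln(1/\varepsilon)/\ln\tau_{n,\nu}-O(1)$ evaluations on this one map, whether accuracy is measured by the residual or by the distance.

**Proof.** Choose an interior point $p_0$ of $\Omega$ and put $G_0(x)=x-p_0$. We construct maps $G_k$ with $G_k(p_k)=0$ and $\|G_k'-I\|\le1/2$, and we answer the query $u_k$ by $G_k(u_k)$. The construction uses a small constant $\gamma\in(0,1/4]$ and positive numbers $\varepsilon_k$, specified below. They satisfy $\varepsilon_k=1$ for $k\le0$ and $\varepsilon_k\le\varepsilon_{k-1}/8$ for $k\ge1$.

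*(i) Moving the zero.* The earlier answers determine $u_k$ and $\hat x_k$. Any $n$ points of $\mathbb R^n$ lie in a hyperplane. So there is an affine function $\ell_k$, with a gradient $g_k$ of unit length, that vanishes at $u_i$ for $\max\{1,k-n+1\}\le i\le k$.

Consider the three points $p_{k-1}+4t\varepsilon_kg_k$ with $t\in\{-1,0,1\}$. At most one of them has $|\ell_k|<2\varepsilon_k$, and at most one is at distance less than $2\varepsilon_k$ from $\hat x_k$. Let $p_k$ be one with neither property. Since $4\sum_{l>i}\varepsilon_l\le\varepsilon_i$ and $\ell_i(u_i)=0$,

$$\|p_k-u_i\|\ge|\ell_i(p_k)|\ge\varepsilon_i,\qquad\|p_k-\hat x_i\|\ge\varepsilon_i\qquad(1\le i\le k). \tag{23}$$

Let $\varphi_k$ be a smooth scalar function that vanishes at $u_1,\dots,u_{k-1}$ but not at $p_k$. Define

$$G_k=G_{k-1}-\varphi_ka_k,\qquad a_k=\frac{G_{k-1}(p_k)}{\varphi_k(p_k)}.$$

Then $G_k(p_k)=0$, and all earlier answers are preserved. Since $G_{k-1}$ is $\frac32$-Lipschitz,

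$$\|a_k\|\le6\varepsilon_k/|\varphi_k(p_k)|. \tag{24}$$

*(ii) The Hölder case.* Put $R_k=\varepsilon_{k-1-n}$ and $\varepsilon_k=\gamma2^{-k}\varepsilon_{k-1}R_k^\nu$. Fix a smooth function $\chi$ with $\chi(0)=1$ that vanishes for $\|x\|\ge1$. With $\ell_0\equiv1$, set

$$\varphi_k(x)=\chi\Big(\frac{x-p_k}{R_k}\Big)\tanh\Big(\frac{\ell_{k-1}(x)}{R_k}\Big).$$

The second factor vanishes at the previous queries $u_i$ with $i\ge k-n$. By (23), the first factor vanishes at all older queries. Since $\tanh t\ge t/2$ on $[0,1]$, we also have $|\varphi_k(p_k)|\ge\varepsilon_{k-1}/(2R_k)$. Thus (24) gives $\|a_k\|\le12\gamma2^{-k}R_k^{1+\nu}$.

There is a constant $K$, depending only on $\chi$, such that

$$|\varphi_k|\le K,\qquad\|\nabla\varphi_k\|\le K/R_k,\qquad\|\nabla^2\varphi_k\|\le K/R_k^2 .$$

The $\nu$-Hölder constant of $\nabla\varphi_k$ is then at most $2K/R_k^{1+\nu}$. Hence the supremum norms of $\varphi_ka_k$ and of its derivative, and the $\nu$-Hölder constant of that derivative, are each at most $24K\gamma2^{-k}$. For $\gamma\le1/(48K)$, the induction continues, and $G_k$ converges uniformly with its derivative to a map $F$ satisfying (21).

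*(iii) The analytic case.* Let $I_k$ consist of the positive integers among $k-1,\ k-1-n,\ k-1-2n,\dots$. Put

$$\varphi_k(x)=\prod_{i\in I_k}\tanh\ell_i(x),\qquad\varepsilon_k=\gamma4^{-k}\prod_{i\in I_k}\varepsilon_i .$$

This function vanishes at all previous queries. By (23), $|\varphi_k(p_k)|\ge2^{-k}\prod_{i\in I_k}\varepsilon_i$, so $\|a_k\|\le6\gamma2^{-k}$.

On $\mathbb R^n$ we have $\|\nabla\varphi_k\|\le k$ and $\|\nabla^2\varphi_k\|\le k^2$. For small $\gamma$, the induction therefore continues and the limit $F$ satisfies (21) with $\nu=1$. Moreover, $|\varphi_k|\le1$ on the complex tube $\|\operatorname{Im}z\|<\pi/4$. The series converges uniformly there, so $F$ is real analytic.

*(iv) Conclusion.* In both cases $p_k$ converges to a point $x^*$ with $F(x^*)=0$ and $\|x^*-p_0\|\le3\gamma$. Thus $x^*\in\Omega$ for small $\gamma$. Since $F(u_k)=G_k(u_k)$, the method applied to $F$ generates exactly the points used above. By (23), the left side of (22) is at least $\varepsilon_k$.

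The numbers $A_k=\log_2(1/\varepsilon_k)$ vanish for $k\le0$. For $k\ge1$ they satisfy

$$A_k=\sum_{l\ge1}b_lA_{k-l}+O(k).$$

In case (ii), the nonzero coefficients are $b_1=1$ and $b_{n+1}=\nu$. In case (iii), they are $b_{1+in}=1$ for $i\ge0$. In either case $\sum_lb_lt^{-l}=1$, with $t=\tau_{n,\nu}$ in (ii) and $t=\tau_{n-1,1}$ in (iii).

It follows that $M_k=\max_{i\le k}A_it^{-i}$ satisfies $M_k\le M_{k-1}+O(kt^{-k})$. Hence $M_k$ is bounded, which proves (22) and its analytic counterpart. □

For analytic maps, Theorems 3 and 4 place the best guaranteed order between $\tau_{n,1}$ and $\tau_{n-1,1}$. For $n=1$, the upper value is the bound two of [18].

The last result uses the classical bisection adversary. It shows that the hypotheses of Theorem 2 cannot yield a superlinear rate. For $\theta=1/2$, the map constructed also satisfies all assumptions of [7, Theorem 2].

**Proposition 1.** *Let $n=1$, $\Omega=\mathbb R$ and $\theta\in(0,1]$. For every deterministic method, there is a nondecreasing $\theta$-Hölder function $F$ with a unique zero $x^*$ such that $|F(x)|\ge(|x-x^*|/5)^\theta$ near $x^*$ and $|u_k-x^*|\ge5^{-k}/2$ for all $k\ge1$.*

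**Proof.** Let $Q_0=[0,1]$. Given $u_k$, divide $Q_{k-1}$ into five equal intervals. Let $Q_k$ be the second or the fourth of them, chosen at distance at least $5^{-k}/2$ from $u_k$.

Give $F$ the values $-5^{-k\theta}$ and $5^{-k\theta}$ at the left and right endpoints of $Q_k$. Interpolate linearly on the two components of $Q_{k-1}\setminus Q_k$, and extend by constants outside $Q_0$. The value $F(u_k)$ depends only on $Q_0,\dots,Q_k$, so the construction is consistent.

Let $x^*$ be the common point of the intervals and set $F(x^*)=0$. On $Q_{k-1}\setminus Q_k$ we have $|F(x)|\ge5^{-k\theta}\ge(|x-x^*|/5)^\theta$, and the slope is at most $5|x-x^*|^{\theta-1}$. Integrating the slope bound gives Hölder continuity. □

## 5. Conclusions

We have added weighted secant steps to the SMCG projection method. The new method converges for every solvable continuous monotone problem. Under a local error bound on $\Omega$ and a Jacobian that is Hölder continuous with known exponent $\nu$, it attains the R-order $\tau_{n,\nu}$ per function evaluation, even at singular and nonisolated solutions. When $\Omega$ has an interior point, this order is optimal among deterministic methods.

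These results concern the asymptotic number of evaluations in exact arithmetic. The index $k_0$ in Theorem 3 may be large, and we report no numerical experiments. The secant stage also gives up the $O(n)$ storage of [7]. It remains open which order can be attained with a fixed number of stored vectors, and whether randomization can exceed $\tau_{n,\nu}$.
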